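# Provably Good Topological Planar Routing Among Many Blocks: Two Terminals Versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $k$-layer topological planar routing problem asks for a maximum weighted set of nets that can be routed without crossings, each within one of $k$ layers, ignoring capacities. Cong, Hossain, and Sherwani achieve 63.2% of the optimum for nets with any number of terminals, but in time exponential in the number of blocks. We determine which kinds of nets admit a constant performance ratio in polynomial time when the number of blocks is unrestricted. If every net touching more than one block has two terminals, our repeated-sweeping algorithm achieves at least $1/35$ of the optimum. For nets of any fixed type with at least three terminals on at least two blocks, no constant ratio is possible unless P = NP, even for one layer and unit weights. For $n$ such nets, ratio $1/\log^{1-\varepsilon}n$ is impossible even in quasi-polynomial time, unless NP has quasi-polynomial time algorithms. This is nearly tight: if each net touches a bounded number of blocks, we achieve ratio $\Omega(1/\log n)$ in quasi-polynomial time.

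## I. INTRODUCTION

In a macrocell layout, wires run among many blocks, and the order of the terminals around each block is fixed. A net that stays in one layer needs no vias between layers. This leads to the *$k$-layer topological planar routing problem* ($k$-TPR): choose a maximum weighted set of nets that can be divided among $k$ layers so that no two nets in a layer cross.

Cong, Hossain, and Sherwani [1] proved that *iterative peeling*, which fills each layer in turn with a maximum weighted planar subset of the remaining nets, has performance ratio at least $1-1/e$. For switchboxes and channels their algorithm takes polynomial time, however many terminals the nets have. In a general routing region, the one-layer problem is already NP-hard, as shown by Liao, Lee, and Sarrafzadeh [2]. With the exact algorithm of [2], peeling takes $O(kmn^{b+1})$ time for $n$ nets, $m$ terminals, and $b$ blocks.

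We ask whether the number of terminals per net remains irrelevant when there are many blocks. *For which kinds of nets can a constant ratio be guaranteed in polynomial time?* There are two reasons to ask.

1) The authors of [1] leave open the design of an efficient approximation algorithm for general routing regions, and suggest grouping the blocks into a few hyperblocks. The answer limits what any such method can guarantee.

2) For two-terminal nets, the one-layer problem asks for a heaviest planar subgraph of a multigraph with a prescribed cyclic order at each vertex. Without loops and parallel edges, a maximum spanning forest has ratio $1/3$, as it does when the embedding is free [3]. However, a forest keeps only one net of a bus. Nor can a bus be merged into a single edge, since its nets may cross each other or interleave with other buses.

We know of no earlier polynomial time algorithm with a constant ratio for arbitrary two-terminal nets in general routing regions, and of no earlier inapproximability result for such regions.

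In this paper, we answer the question for every type of net. Table I summarizes the results.

**TABLE I. Performance ratios with an unrestricted number of blocks**

| Nets | Achieved for every $k$ | Not achievable, even for $k=1$ |
|---|---|---|
| Each has two terminals or lies on one block | $1/35$ in polynomial time (Theorem 1) | Some constant below 1 in polynomial time, unless P = NP (Theorem 4) |
| Any fixed type with at least three terminals on at least two blocks | $\Omega(1/\log n)$ in quasi-polynomial time (Theorem 2) | Any constant in polynomial time, unless P = NP; $1/\log^{1-\varepsilon}n$ in quasi-polynomial time, unless NP $\subseteq$ QP (Theorem 3) |

Here QP is the class of problems solvable in deterministic quasi-polynomial time.

Section II gives the model. Section III describes the repeated-sweeping algorithm and proves its main inequality. Section IV applies it to two-terminal and multiterminal nets. Section V proves the hardness results, and Section VI discusses extensions.

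## II. FORMULATION OF THE PROBLEM

We draw the routing region on an oriented sphere and count the outside of the external boundary as one more block. The *blocks* are thus disjoint closed discs, with $m$ terminals on their boundaries. The terminals are partitioned into a set $N$ of $n$ *nets*, and net $a$ has a positive weight $w(a)$.

A set of nets is *planar* if its nets can be connected by pairwise disjoint trees. Each tree has the terminals of its net as leaves and otherwise avoids the blocks. The $k$-TPR problem asks for a union of $k$ planar subsets of maximum weight. An algorithm has *performance ratio* $\beta$ if it always achieves at least $\beta$ times the optimum.

The *type* of a net lists its numbers of terminals on the blocks it touches, in nonincreasing order. A net is *local* if it touches one block, a *link* if it has type $(1,1)$, and *branching* otherwise. The smallest branching types are $(2,1)$ and $(1,1,1)$.

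Planarity depends only on the cyclic order of the terminals around each block. We may therefore move blocks freely and ignore those without terminals. We number the terminals of each block clockwise and call smaller positions *left*. Two disjoint sets of terminals on a block *alternate* if there are positions $x<y<x'<y'$ with $x,x'$ in one set and $y,y'$ in the other. We use two consequences of the Jordan curve theorem.

**(F1)** Two disjoint connected parts of a routing, each consisting of wires and of blocks other than $u$, do not meet block $u$ in alternating sets.

**(F2)** Disjoint wires from block $u$ to block $v$ have the same cyclic order clockwise on $u$ as counterclockwise on $v$.

A *chain* with *hub* $u$ and *satellite* $v\ne u$ is a nonempty set of nets $a_1,\dots,a_q$, each touching both blocks, with the following property. All terminals of $a_i$ precede all terminals of $a_{i+1}$ on $u$, and also on $v$ when $v$ is read counterclockwise from a suitable starting point. The other blocks touched by $a_i$ are its *side blocks*. The *span* of a chain is the smallest interval of positions on $u$ containing its terminals there. A nonempty subset of a chain is a chain.

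**Lemma 1:** A nonempty planar set of nets that all touch $u$ and $v$ becomes a chain with hub $u$ after deleting at most one net. No deletion is needed if each net has just one terminal on $u$.

*Proof:* Assume there are at least two nets, and ignore the other blocks. Choose a path from $u$ to $v$ in each tree. These paths cut the annulus into sectors.

Every other terminal on $u$ or $v$ is joined to the path of its own net inside a sector bounded by that path. In the sector between nets $a$ and $a'$, the terminals of $a$ on either block lie nearer to the path of $a$ than those of $a'$ do, since otherwise the trees would cross. Hence the nets occupy disjoint arcs on both blocks, ordered as in (F2). The numbering of $u$ breaks at most one arc, and it cannot break an arc consisting of one terminal. □

A *star system* is a family of chains such that

1) the satellites of the chains and the side blocks of their nets are all distinct, and none of them is a hub;

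2) chains with the same hub do not alternate on it.

**Lemma 2:** The nets of a star system form a planar subset.

*Proof:* View the outside of a hub as a round disc. The terminal sets of its chains have disjoint convex hulls, which we thicken into disjoint discs. Place each satellite in the disc of its chain. By the definition of a chain, each net can be given its own strip between the hub and the satellite. Place the side blocks of the net in this strip and connect its terminals there. The routings for different hubs share no block, so they can be moved into disjoint parts of the sphere. □

We also use the theorem of Nash-Williams [4], in the following form. A simple planar graph is a union of three forests, and a simple bipartite planar graph is a union of two.

## III. OVERVIEW OF OUR ALGORITHM

The repeated-sweeping algorithm first builds a list of chains, which may conflict with one another. A planar subset is later extracted by reading the list backward. This two-phase scheme comes from the local-ratio algorithms for interval selection [5], [6]. The new difficulty is that compatible chains need not have disjoint spans. They may lie in one another's gaps, to any depth.

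Assume for now that the weights are integers. We maintain a list $H$ of chains, with repetitions allowed. A chain $P$ *displaces* an entry $Q$ of $H$ if

- they have the same satellite, or
- they have the same hub and $P$ has a terminal in the span of $Q$.

The *cost* $c(P)$ is the number of current entries that $P$ displaces.

Let $P=\{a_1,\dots,a_q\}$ have hub $u$ and satellite $v$, and let $\ell(v)$ be the number of entries with satellite $v$. Let $\gamma(a,a')$ count the entries with hub $u$ and satellite other than $v$ whose span contains a terminal of $a'$ but none of $a$. The nets of $P$ having a terminal in a given interval are consecutive. Thus, with $a_0=\emptyset$,

$$c(P)=\ell(v)+\sum_{i=1}^{q}\gamma(a_{i-1},a_i).\tag{3.1}$$

The algorithm, shown in Fig. 1, calls a procedure $\mathit{find}(u,I)$. This procedure either fails or returns a chain $P$ with hub $u$, span contained in the interval $I$, and $w(P)>c(P)$. Its implementations are given in Section IV.

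```
Algorithm: Repeated-sweeping
  H := empty list;
  for each block u do
    repeat                                  /* one sweep */
      s := 0;
      for t := 1 to (number of terminals on u) do
        if find(u, [s+1, t]) returns a chain P then
          { append P to H;  mark t in this sweep;  s := t }
    until the sweep has made no mark;
end.
```
Fig. 1. The repeated-sweeping algorithm.

The $j$th entry with satellite $v$ has cost at least $j-1$ when appended, so its weight is at least $j$. Therefore $|H|\le d\,w(N)$ if each net touches at most $d$ blocks. The number of sweeps is at most $|H|+m$.

Let $\alpha\ge1$. Call a chain $L$ with hub $u$ *$\alpha$-checked* if $w(L)\le\alpha\,c(L)$ holds whenever $\mathit{find}(u,I)$ fails on an interval $I$ containing the span of $L$. The next lemma is the core of our analysis.

**Lemma 3:** Let $\mathcal G$ be a family of disjoint chains in which chains with the same hub do not alternate on it, and each block is the satellite of at most $\lambda$ chains. Suppose that every nonempty subset of every chain of $\mathcal G$ is $\alpha$-checked. Then we can delete at most one net from each chain so that the remaining nets weigh at most $\alpha(2\lambda+4)|H|$, where $H$ is the final list.

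*Proof:* Consider a sweep with marks $s_1<\dots<s_r$, and put $s_0=0$. Its $i$th entry has span within $[s_{i-1}+1,s_i]$, so its entries have disjoint spans. Call the intervals $[s_{i-1},s_i]$, $2\le i\le r$, the *cells* of the sweep. All sweeps together have at most $|H|$ cells.

A chain $G\in\mathcal G$ *claims* a cell on its hub if the cell lies within the span of $G$ and contains a terminal of $G$. No cell is claimed twice. Indeed, suppose $G$ and $G'$ both claim it, and $G$ starts farther left. Then $G$ has one terminal to the left of the span of $G'$ and another inside that span, so the chains alternate.

Fix $G$, with hub $u$ and satellite $v$. Let $o_\tau$ be the number of cells it claims in sweep $\tau$ of $u$. Let $\sigma$ be the first sweep with $o_\sigma=0$. Such a sweep exists because the last one has no marks.

Let $J$ be the smallest interval containing the marks of $\sigma$ that lie in the span of $G$. If $J$ is empty, put $L=G$ and $R=\emptyset$. Otherwise $J$ is either a single position or a union of cells containing no terminal of $G$. In both cases, all nets of $G$ but at most one lie wholly to the left or wholly to the right of $J$ on $u$. Delete the exception, if any, and call the two remaining parts $L$ and $R$. Their spans contain no mark of $\sigma$.

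For $Y\subseteq G$, let $z_\tau(Y)$ count the entries of sweep $\tau$ whose span contains a terminal of $Y$. Suppose $L\ne\emptyset$, and consider the moment when sweep $\sigma$ reaches the right end $t$ of the span of $L$. This span lies in $[s+1,t]$, and $\mathit{find}$ fails because $t$ is not marked. The entries appended so far in $\sigma$ lie to the left of $L$. Hence

$$w(L)\le\alpha\Big(\ell(v)+\sum_{\tau<\sigma}z_\tau(L)\Big),\tag{3.2}$$

where $\ell(v)$ now denotes its final value. The same holds for $R$, and trivially for an empty part.

Now take a sweep $\tau<\sigma$ of $u$. At most one of its spans contains terminals of both $L$ and $R$, so $z_\tau(L)+z_\tau(R)\le z_\tau(G)+1$.

Consider an entry counted by $z_\tau(G)$, other than the first and last such entries, and let $s_i$ be its mark. Then $G$ has a terminal in $[s_{i-1},s_i]$, one at or before $s_{i-1}$, and one after $s_i$. So $G$ claims this cell, and $z_\tau(G)\le o_\tau+2$. Since $o_\tau\ge1$ by the choice of $\sigma$,

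$$z_\tau(L)+z_\tau(R)\le o_\tau+3\le4o_\tau .$$

With (3.2), this gives $w(L)+w(R)\le\alpha\big(2\ell(v)+4\sum_\tau o_\tau\big)$. Summed over $\mathcal G$, the terms $\ell(v)$ total at most $\lambda|H|$, and the claimed cells total at most $|H|$. □

To pass from one layer to $k$ layers, we use the analysis of [1] with an approximate procedure (see also [7]).

**Lemma 4:** If each layer is chosen with ratio $1/\rho$, iterative peeling has ratio at least

$$1-\Big(1-\frac1{\rho k}\Big)^k\ge\frac1{\rho+1}.$$

*Proof:* Let $W^*$ be the optimum and $W$ the weight routed so far. Some layer of the optimal solution has unrouted weight at least $(W^*-W)/k$. The next iteration therefore gains at least $(W^*-W)/(\rho k)$, which gives the first bound. The second follows from $(1-\frac1{\rho k})^k\le e^{-1/\rho}\le\rho/(\rho+1)$. □

## IV. COMPUTING PLANAR SUBSETS IN GENERAL ROUTING REGIONS

### A. Computing Planar Subsets of Links and Local Nets

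Suppose there are no branching nets. We run repeated sweeping on the links.

To implement $\mathit{find}(u,I)$, try each link with a terminal in $I$ as the first net $a_1$. This determines $v$, which we read counterclockwise from $a_1$. Form an acyclic graph on the links between $u$ and $v$ having a terminal in $I$, with an arc from $a$ to $a'$ if $a$ precedes $a'$ on both blocks. Give this arc length $w(a')-\gamma(a,a')$. By (3.1), a longest path from $a_1$ maximizes $w(P)-c(P)$. Thus $\mathit{find}$ can be made to succeed whenever a suitable chain exists, and every chain of links is 1-checked.

**Lemma 5:** From $H$ we can compute a planar subset $S_1$ with $w(S_1)\ge|H|/3$.

*Proof:* Read $H$ backward, keeping an entry unless an entry already kept displaces it. A kept entry $P$ had $w(P)\ge c(P)+1$ when it was appended. Its weight therefore pays for itself and for all earlier entries it displaces, and the kept entries have total weight at least $|H|$.

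The kept entries have distinct satellites. Two with the same hub do not alternate, since the later one has no terminal in the span of the earlier one.

It remains to prevent a block from being both a hub and a satellite. Draw an arc from kept entry $P$ to kept entry $Q$ if the hub of $P$ is the satellite of $Q$. Every outdegree is at most one, so this graph can be greedily three-colored. Each color class is a star system. The heaviest class gives $S_1$, by Lemma 2. □

We also compute a second solution $S_0$. For each block, it contains a maximum weighted planar subset of the local nets of that block. This is a switchbox problem, solvable in $O(mn)$ time [1, Sec. IV-A], [2]. In addition, $S_0$ contains a maximum weighted forest of the multigraph whose vertices are the blocks and whose edges are the links.

The set $S_0$ is planar. To see this, draw each block with its local nets on a separate sphere. For each link of the forest, remove a small disc beside each of its terminals, glue the two spheres along the resulting circles, and draw the link across the seam. Since a forest has no cycle, every surface formed is a sphere.

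**Theorem 1:** If every net is a link or a local net, the $k$-TPR problem can be solved in polynomial time with performance ratio at least $1-(1-\frac1{34k})^k\ge1/35$. The number of blocks, the number of layers, and the positive weights are arbitrary.

*Proof:* First take $k=1$ and integer weights, and let $O$ be an optimal planar subset. Join two blocks by an edge if $O$ contains a link between them. This simple graph is planar, so we can partition it into three rooted forests.

By Lemma 1, the links of $O$ corresponding to an edge form a chain with the parent as hub and the child as satellite. Each block is the satellite of at most three chains. Chains with the same hub have different satellites, so they do not alternate, by (F1).

Apply Lemma 3 with $\alpha=1$ and $\lambda=3$. The links that are not deleted weigh at most $10|H|\le30w(S_1)$. At most one link per edge is deleted, so the deleted links form three forests. Together with the local nets of $O$, they weigh at most $3w(S_0)$. Hence

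$$w(O)\le3w(S_0)+30w(S_1),$$

and the heavier of $S_0$ and $S_1$ has ratio $1/33$. The running time is polynomial in $m$ and $w(N)$.

For arbitrary weights, put $\theta=\max_a w(a)/(34n)$. Use the weights $\lfloor w(a)/\theta\rfloor\le34n$, discarding nets rounded to zero. A single net is planar, so rounding loses at most $n\theta\le w(O)/34$. The ratio becomes $\frac1{33}\cdot\frac{33}{34}=\frac1{34}$. Lemma 4 completes the proof, as we may assume $k\le n$. □

### B. Computing Planar Subsets of Multiterminal Nets

Now suppose each net touches at most $d$ blocks, where $d\ge2$ is fixed. Implied constants may depend on $d$. The local nets can be handled exactly on their own, and the weights can be rounded as above. Losing a constant factor, we assume there are no local nets and the weights are integers with $w(N)=O(n^2)$.

We first give each block one of three *roles*: hub, satellite, or side block.

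**Lemma 6:** One can list polynomially many role assignments such that one of them is respected by a star system whose weight is a constant fraction of the one-layer optimum.

*Proof:* Let $O$ be optimal. The incidence graph between its nets and the blocks is simple, bipartite, and planar. Partition it into two rooted forests. For each net $a$, choose two of its blocks so as to include its at most two parents, and let $X(a)$ consist of its other blocks.

A block in $X(a)$ is a child of $a$, so each block lies in at most two such sets. Thus $X(a)$ meets at most $d-2$ of the others. By greedy coloring, we can retain at least a $1/(d-1)$ fraction of the weight with the sets $X(a)$ disjoint.

The chosen pairs of blocks form a planar graph. Retain the nets of the heaviest of its three forests, and root that forest. For each edge, Lemma 1 lets us retain a chain with at least half the weight, with the parent as hub and the child as satellite. These satellites are distinct.

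Now assign roles uniformly and $d$-wise independently, and retain a net only if all its blocks receive their intended roles. This happens with probability at least $3^{-d}$. By (F1), the result is a star system.

A sample space of polynomial size suffices. Identify the blocks with distinct elements of a field of characteristic 3 and size $O(m)$, evaluate a random polynomial of degree less than $d$, and take the trace to $\mathbb F_3$. □

We try every assignment in the list. For a fixed assignment, we keep only the nets touching exactly one hub and exactly one satellite, and use only chains that respect the roles.

The side blocks must now be distinct even within one chain. We handle this with the recursive greedy method [8], [9].

An *expression* is a rooted tree of AND nodes and OR nodes. A *selection* is a set of leaves reached from the root by entering all children of each AND node and one child of each OR node. In this subsection, a leaf carries one net or nothing, and no selection contains a net twice. We identify a selection with its set of nets. Given a set $X(a)$ of at most $d$ blocks for each net, a *packing* is a set of nets whose sets $X(a)$ are disjoint.

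**Lemma 7:** Suppose all AND nodes are binary, with at most $D$ of them on any path from the root. In time polynomial in the size of the expression, we can find a packing contained in a selection whose weight is at least $w(F)/(1+dD)$ for every selection $F$ that is a packing.

*Proof:* We keep prices $p$ on the blocks, initially zero. Write $p(a)=\sum_{x\in X(a)}p(x)$ and $p(F)=\sum_{a\in F}p(a)$. Processing a node produces a selection, new prices, and a *gain* $g$, as follows.

- At a leaf with net $a$, put $g=\max\{0,w(a)-p(a)\}$ and add $g$ to each price in $X(a)$. An empty leaf has gain zero.
- At an AND node, process the children in turn and add their gains.
- At an OR node, try each child from the same prices and adopt the outcome with the largest gain.

The sum of all prices rises by at most $dg$. We claim that

$$w(F)-p(F)\le(1+dD)g,$$

where $p$ denotes the prices on entry, $F$ is any selection of the node that is a packing, and $D$ is the AND depth of its subtree.

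The claim is immediate at leaves, and follows by induction at OR nodes. At an AND node, write $F=F_1\cup F_2$, with gains $g_1,g_2$ at the children. Since $F_2$ is a packing, processing the first child raises $p(F_2)$ by at most $dg_1$. By induction,

$$w(F)-p(F)\le\big(1+d(D-1)\big)(g_1+g_2)+dg_1\le(1+dD)g .$$

Finally, read the selected nets of positive gain backward, keeping each one that preserves a packing. The weight of a kept net is at least its own gain plus the gains of all earlier nets whose sets meet its set. The packing therefore weighs at least the gain of the root. □

Let $X(a)$ be the set of side blocks of $a$. During repeated sweeping, we maintain a *toll* on each side block, initially zero. When $P$ is appended, each net $a\in P$ adds $w(a)/w(P)$ to the toll of every block in $X(a)$. A net $a$ is *live* as long as the tolls on $X(a)$ total at most $w(a)$.

**Lemma 8:** For some $\alpha=O(\log n)$, both of the following can be done in time $m^{O(\log n)}$.

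1) Execute $\mathit{find}$ so that it returns only packings of live nets, and so that every chain that is a packing and whose nets stay live to the end is $\alpha$-checked.

2) Find a star system of one-net chains with at least $1/\alpha$ of the maximum weight of such a system.

*Proof:* 1) Consider only live nets with hub $u$ and span within $I$. Fix a satellite $v$ and a starting point on it. We define an expression $T_j(a,a',C)$ whose selections are the interiors of the chains from $a$ to $a'$ that take at most $2^j$ steps and whose $\gamma$-values along these steps total at most $C$. It is the OR of

- an empty leaf, if $a$ precedes $a'$ on both blocks and $\gamma(a,a')\le C$;
- if $j>0$, the expressions $T_{j-1}(a,a'',C')$ AND $a''$ AND $T_{j-1}(a'',a',C-C')$, over all $a''$ and all integers $0\le C'\le C$.

Subexpressions with no selection are removed. Take $j=\lceil\log_2n\rceil$, add the end nets, and take an OR over the satellites, starting points, end nets, and one-net chains. By (3.1), for each integer $0\le C\le w(N)$ we obtain an expression whose selections are the chains of cost at most $C$. It has AND depth $O(\log n)$ and size $m^{O(\log n)}$.

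Apply Lemma 7 for each $C$, and return a resulting packing if its weight exceeds $C$. This is valid because passing to a subset does not increase the cost. If no $C$ succeeds, let $L$ be a chain of the nets considered that is a packing. Taking $C=c(L)$ shows that $w(L)\le\alpha c(L)$. The inequality is trivial if $c(L)>w(N)$.

2) For this part only, add the satellite of $a$ to $X(a)$. Concatenate the positions of all hubs into one line. We seek a heaviest packing of nets that pairwise do not alternate on this line.

Any nonalternating set of $f\ge3$ nets has a balanced split. Its spans are nested or disjoint, so they form a tree under a dummy root. Take a lowest node $a$ whose subtree contains more than $2f/3$ nets. The subtrees of its children contain at most $2f/3$ nets each and at least $f/3$ in total. Hence the subtrees of some run of consecutive children contain between $f/3$ and $2f/3$ nets. Let $J$ be the smallest interval containing their spans. A net has no terminal in the span of a descendant, so every net other than $a$ has either all or none of its hub terminals in $J$. Each of these two classes has at most $2f/3$ nets.

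Accordingly, for a set $A$ of nets and a bound $f$, form an OR of all nonalternating subsets of $A$ with at most two nets. If $f\ge3$, add one option for each interval $J$ and each choice of a net $a\in A$ or of no net. This option is the AND of $a$ and two recursive expressions with bound $\lfloor2f/3\rfloor$. Both use only nets of $A-\{a\}$ that do not alternate with $a$. The first uses those with all hub terminals in $J$, and the second those with none.

Every selection is nonalternating, and every nonalternating subset of $A$ with at most $f$ nets is a selection. For $f=n$, the AND depth is $O(\log n)$ and the size is $m^{O(\log n)}$. Lemma 7 applies. □

**Lemma 9:** With this implementation of $\mathit{find}$, we can compute from $H$ a planar subset $S$ with $w(S)\ge|H|/4$.

*Proof:* Read $H$ backward. Discard an entry if an accepted entry displaces it. Otherwise, delete from it the nets sharing a side block with a net already in $S$. If at least half its weight remains, accept it and add the remaining nets to $S$. If not, reject it. The roles are fixed, so the argument of Lemma 5 shows that the accepted parts form a star system.

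As in Lemma 5, the number of accepted or discarded entries is at most the original weight of the accepted entries. This is at most $2w(S)$.

The deleted nets of a rejected entry contributed more than $1/2$ in tolls to side blocks of nets $a\in S$. They did so before the entry containing $a$ was appended. At that time $a$ was live, so these tolls on $X(a)$ total at most $w(a)$. Hence at most $2w(S)$ entries are rejected. □

**Theorem 2:** For fixed $d$, if every net touches at most $d$ blocks, the $k$-TPR problem can be solved in time $k\,m^{O(\log n)}$ with performance ratio $\Omega(1/\log n)$.

*Proof:* Take the role assignment and star system of Lemma 6. The final tolls total at most $d|H|$, and the side blocks of the system are distinct. So its nets that cease to be live weigh at most $d|H|$.

Apply Lemma 3 to its other nets, with $\lambda=1$. Those not deleted weigh at most $6\alpha|H|$. The deleted nets form a star system of one-net chains, so they weigh at most $\alpha w(S')$, where $S'$ is the output of part 2) of Lemma 8.

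By Lemma 9, the whole system weighs at most $4(d+6\alpha)w(S)+\alpha w(S')$. The heavier of $S$ and $S'$ thus has ratio $\Omega(1/\log n)$. Lemma 4 extends this to $k$ layers. □

## V. HARDNESS RESULTS

### A. Hardness for Branching Nets

We now consider expressions whose leaves carry colors. Let $\operatorname{cov}(T)$ be the largest number of distinct colors in a selection of $T$.

**Lemma 10:** Fix a branching type. From $T$ we can construct in polynomial time a routing problem with one net of that type per leaf, whose largest planar subset has between $\operatorname{cov}(T)$ and $4\operatorname{cov}(T)$ nets.

*Proof:* Call two leaves *compatible* if their lowest common ancestor is an AND node. A set of leaves is contained in a selection exactly when its members are pairwise compatible. Let $<_1$ be the left-to-right order of the leaves. Let $<_2$ be that order after the children of every OR node are reversed. Two leaves are compatible exactly when the two orders agree on them.

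Create a block $u$ and one block for each color. Each net has a terminal on $u$ and a terminal on the block of its color. On all these blocks, the terminals appear clockwise in the order $<_1$. A cyclic order of three elements differs from its reverse. Hence, by (F2), a planar subset contains at most two nets of each color.

*Case 1: type $(1,1,1)$.* Put the third terminals on a new block $v$, counterclockwise in the order $<_2$. On a planar subset, (F2) shows that $<_1$ is a rotation of $<_2$. The subset therefore splits into two pairwise compatible sets, and has at most $4\operatorname{cov}(T)$ nets. Conversely, one leaf of each color in a selection gives a chain from $u$ to $v$ with distinct side blocks. This is planar by Lemma 2.

*Case 2: type $(2,1)$.* Put the third terminals on $u$, after all the first ones, in the reverse of $<_2$. Two nets alternate on $u$ exactly when their leaves are incompatible. By (F1), a planar subset has at most $2\operatorname{cov}(T)$ nets. Conversely, one leaf of each color in a selection gives a star system of one-net chains, with the color blocks as satellites.

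Every other branching type is obtained from one of these two by adding terminals. Place each added terminal directly beside a terminal of the same net, or on a new block used only by that net. This creates no new planar subsets and preserves the star systems above. □

To create a gap, we compose the set-covering gadget of Lund and Yannakakis [10] with itself. Recursive composition of this kind is due to Halperin and Krauthgamer [11], who used it for group Steiner trees.

We use the standard label cover theorem [12]–[14]. Given a 3CNF formula of size $\nu$ and $0<\eta\le1/2$, one can construct in time $\nu^{O(\log(1/\eta))}$ a bipartite multigraph with sides $A,B$, regular on each side, together with label sets $\Sigma_A,\Sigma_B$ and a map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge $e$. A labeling *satisfies* $e$ if $\pi_e$ maps the label of its end in $A$ to the label of its end in $B$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\eta$ fraction.

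**Lemma 11:** Given a 3CNF formula of size $\nu$ and an integer $h\ge2$, we can construct in time $\nu^{O(h\log h)}$ a colored expression $T$ and a number $M$ with the following property. If the formula is satisfiable, then $\operatorname{cov}(T)=M$. Otherwise, $\operatorname{cov}(T)\le8M/(h+8)$.

*Proof:* Take $\eta=32/(h+8)^2$. Identify $\Sigma_B$ with a set of nonzero vectors in $\mathbb F_2^{\,r}$, with $r$ as small as possible. Let $U$ consist of the triples $(e,e',z)$, where $e,e'$ are edges, possibly equal, with the same end in $B$, and $z\in\mathbb F_2^{\,r}$. For $i\in A$ and $\tau\in\Sigma_A$, let $S(i,\tau)\subseteq U$ contain $(e,e',z)$ if

- $e$ is incident with $i$ and $z\cdot\pi_e(\tau)=0$, or
- $e'$ is incident with $i$ and $z\cdot\pi_{e'}(\tau)=1$.

If labels $\tau_i$ belong to a labeling that satisfies all edges, the sets $S(i,\tau_i)$ cover $U$.

Suppose instead that the formula is unsatisfiable. Take any labels $\tau_i$, $i\in A$, and any $I\subseteq A$ with $|I|=p|A|$. We claim that the sets $S(i,\tau_i)$, $i\in I$, cover at most a fraction

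$$\phi(p)=p-\frac{p^2}{4}+\frac{\eta}{4}\tag{5.1}$$

of $U$.

Fix $(e,e')$, with ends $i,i'$ in $A$. If neither end is in $I$, no vector $z$ is covered. If exactly one is in $I$, half are covered. If both are in $I$, all are covered when $\pi_e(\tau_i)=\pi_{e'}(\tau_{i'})$. When these two images differ, they are linearly independent, and three quarters are covered.

For a uniformly random pair $(e,e')$, both $i$ and $i'$ are uniform in $A$. So the covered fraction is at most

$$p-\tfrac14\Pr[i,i'\in I]+\tfrac14\Pr[\pi_e(\tau_i)=\pi_{e'}(\tau_{i'})].$$

Given their common end, $e$ and $e'$ are independent and identically distributed. By convexity, the first probability is at least $p^2$. The second is the expected fraction of satisfied edges when each vertex of $B$ takes the label projected along a random incident edge, so it is at most $\eta$. This proves the claim.

We now define expressions $T_j$ with colors in $U^j$. Let $T_0$ be a single leaf. For $S\subseteq U$, obtain $T_j[S]$ from $T_j$ by replacing each leaf of color $y$ with an AND of leaves of colors $(x,y)$, $x\in S$. Put

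$$T_{j+1}=\mathop{\mathrm{AND}}_{i\in A}\ \mathop{\mathrm{OR}}_{\tau\in\Sigma_A}\ T_j[S(i,\tau)].$$

The color sets of the selections of $T_{j+1}$ are exactly the sets $\bigcup_i S(i,\tau_i)\times Y_i$, where each $Y_i$ is the color set of a selection of $T_j$. Let $\mu_j=\operatorname{cov}(T_j)/|U|^j$. In the satisfiable case, $\mu_j=1$ for all $j$.

In the unsatisfiable case, apply (5.1) to $I_y=\{i:y\in Y_i\}$ for each $y\in U^j$. The average of $|I_y|/|A|$ over $y$ is at most $\mu_j$. Since $\phi$ is concave and increasing on $[0,1]$, we get $\mu_{j+1}\le\phi(\mu_j)$. For $8\le t\le h+8$,

$$\phi\Big(\frac8t\Big)\le\frac8t-\frac{16}{t^2}+\frac8{t^2}\le\frac8{t+1}.$$

As $\mu_0=1$, induction gives $\mu_h\le8/(h+8)$.

Take $T=T_h$ and $M=|U|^h$. The expression has at most $(|A|\,|\Sigma_A|\,|U|)^h=\nu^{O(h\log h)}$ leaves. □

**Theorem 3:** Fix a branching type and a number of layers $k$, and consider the $k$-TPR problem for unit-weight nets of that type.

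1) Unless P = NP, no polynomial time algorithm has a positive constant performance ratio.

2) Unless NP $\subseteq$ QP, no quasi-polynomial time algorithm has ratio $1/\log^{1-\varepsilon}n$, for any fixed $0<\varepsilon<1$.

*Proof:* Combine Lemmas 10 and 11. The $k$-layer optimum is at least $M$ for a satisfiable formula and less than $32kM/h$ otherwise. An algorithm with ratio at least $32k/h$ therefore decides satisfiability. For constant $h$ the reduction is polynomial, which proves 1).

For 2), take $h=\lceil(\log\nu)^{2/\varepsilon}\rceil$. The reduction is quasi-polynomial. For large $\nu$, we have $\log n=O(h\log h\log\nu)\le h^{1+\varepsilon}$, and hence $\log^{1-\varepsilon}n\le h^{1-\varepsilon^2}\le h/(32k)$. □

Theorems 1 and 3 answer the question of Section I.

**Corollary:** Assume P $\ne$ NP, and fix $k$ and any set of permitted net types. The $k$-TPR problem for general routing regions has a polynomial time algorithm with a positive constant ratio if and only if no permitted type is branching.

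### B. Hardness for Links

For links, the ratio cannot be brought arbitrarily close to one. We use Feige's theorem on 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses [14]. For some $\delta>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a $\delta$ fraction of the clauses.

**Theorem 4:** Unless P = NP, no polynomial time algorithm for the 1-TPR problem with unit-weight links has ratio greater than $1-\delta/130$.

*Proof:* Let the formula have $q$ clauses, and hence $3q/5$ variables. Create a block $u$, and two blocks $v,v'$ for each variable and each clause. The links between $u$ and $v$ are grouped into *options*. A variable has one option of five links for each of its two literals. A clause has one option of two links for each of its three literals.

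On $u$, the options of the variables occupy disjoint intervals. For each occurrence of a literal $y$ in a clause, reserve a separate link of the variable's option $\bar y$. Put the two terminals of the clause's option $y$ directly on either side of that link's terminal.

On $v$, the options occupy disjoint arcs, each ordered to form a chain. Between every two cyclically consecutive options, put a *separator* of five links to $v'$. Order the terminals on $v'$ so that all these links form one chain.

If the formula is satisfiable, choose the option of one true literal at each $v$. These options form a star system. All separators at $v$ can then be added, by placing $v'$ in a thin disc along the arc of $v$ outside the chosen option. This routes $15\cdot\frac{3q}{5}+17q=26q$ links.

Conversely, let $O$ be planar. At each $v$, select an option with the most links in $O$, and let the *deficit* of $v$ be the number of links of this option missing from $O$.

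By (F1), the links of $O$ from $v$ to $v'$ lie in a single cyclic gap between its links from $v$ to $u$. So if $O$ uses $j\ge2$ options at $v$, it misses at least $j-1$ whole separators. This cancels everything gained from the unselected options. Therefore $|O|\le26q-\Delta$, where $\Delta$ is the total deficit.

Make the selected literal of each variable true. The selected option of a violated clause alternates on $u$ with the selected option of one of its variables. By (F1), the clause or that variable has a positive deficit. Each variable occurs in five clauses. Hence, if every assignment violates at least $\delta q$ clauses, then $\Delta\ge\delta q/5$ and $|O|\le26q(1-\delta/130)$. □

## VI. CONCLUSIONS AND FUTURE EXTENSIONS

With many blocks, the approximability of topological planar routing changes as soon as a net joining different blocks may have a third terminal. Links and local nets admit a constant ratio in polynomial time. For every branching type, the best ratio in quasi-polynomial time is $1/\log^{1\pm o(1)}n$, unless NP $\subseteq$ QP.

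This also limits the hyperblock approach of [1]. Unless P = NP, no polynomial time rule that merges the blocks into a bounded number of hyperblocks can always preserve a constant fraction of the optimum for three-terminal nets. Otherwise, following the rule with the algorithm of [1] would contradict Theorem 3.

Several questions remain. The constants in Theorems 1 and 4 are far apart. We do not know whether the ratio of Theorem 2 can be achieved in polynomial time. Finally, like [1], this work ignores routing capacities.
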